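# Threshold-Free Reinforcement Learning for Omega-Regular Specifications on Continuous-Time MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Falah, Guha, and Trivedi translate ω-regular objectives on continuous-time Markov decision processes (CTMDPs) into scalar rewards. Their translation is correct once a parameter exceeds a threshold, but the threshold depends on rates that the learner does not know. In discrete time, Le et al. removed this dependence using a reward machine with $2^{\Theta(mn^2)}$ states, for environments with $n$ states and $m$ actions.

We show that the optimal size of such a machine is $2^{\Theta(n\log m)}$, in both continuous and discrete time. For Büchi objectives, $2(m+1)^n+1$ states suffice. At least $\sqrt{m^{n-5}/(n-3)}$ are necessary, even if the machine tosses coins and pays arbitrary real rewards. We then show that this memory can be avoided by letting the rewards change during learning. On every finite CTMDP, a parameter-free variant of Q-learning with one Q-table almost surely outputs only optimal schedules after finitely many samples. This holds for both the satisfaction and the expectation semantics.

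## 1 Introduction

Reinforcement learning (RL) computes schedules for systems that can be sampled but whose dynamics are unknown. When the objective is an ω-regular specification, it is usually first converted into rewards. The conversion is useful only if it can be carried out without knowing the dynamics. *This paper determines how much memory such a conversion needs, and gives a convergent learning algorithm that avoids this memory.*

**Need for Threshold-Free Translation.** Falah, Guha, and Trivedi (2023) study two semantics on CTMDPs. The *satisfaction semantics* maximizes the probability of acceptance, and the *expectation semantics* maximizes the long-run share of time spent in accepting states. For the former, following Hahn et al. (2019), they divert each step from an accepting state to a paying sink with probability $1-\zeta$. Their main theorem states that maximizing average reward yields an optimal schedule whenever $\zeta$ exceeds some $\zeta'$. Passing to discounted reward introduces a second threshold. Both thresholds depend on the unknown CTMDP.

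**Translations with Memory.** Alur et al. (2022) proved that no discounted reward machine preserves optimality for all transition probabilities. They proved the same for average-reward machines that read only labels. Le et al. (2024) showed that an average-reward machine that reads states and actions can preserve optimality. Their machine stores the set of transitions seen so far, so for a fixed specification it has $2^{\Theta(mn^2)}$ states. We know of no smaller construction and of no earlier superpolynomial lower bound.

**Learning in the Limit.** Le et al. also learn optimal schedules in the limit, by solving a sequence of discounted problems on the product with their machine. Palasamudram et al. (2026) give a model-based algorithm for reachability that eventually outputs only optimal schedules, and ask for a model-free one. Xuan and Wang (2026) give a model-free policy iteration for co-safe objectives.

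The closest work to our learning result is that of Chang and Bansal (2026). They obtain eventual optimality with Q-learning for reachability, provided that no end component contains a non-terminal state. Our algorithm handles all ω-regular objectives and needs no structural assumption.

**Contributions.**

1. We give a parameter-free reward machine that preserves optimal values and optimal schedules for all rates (Theorem 1). This removes the threshold of Falah et al. and lowers the exponent of Le et al. from $\Theta(mn^2)$ to $O(n\log m)$.
2. We prove that this exponent is optimal up to a constant factor among all optimality-preserving machines (Theorem 2). Among *exact* machines, a class containing ours and that of Le et al., our size is optimal up to a factor $O(m^2)$.
3. We give a model-free algorithm that stores $O(nm)$ numbers and is eventually exactly optimal on every finite CTMDP, under either semantics (Theorem 3).

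Complete proofs are in the appendix.

## 2 Thresholds Vs. Memory

The first example shows that no value of $\zeta$ is safe. The second shows why memory helps.

**Example 1 (No uniform threshold).** From the initial state, action $a$ leads to an accepting state. That state has a self-loop of rate $1-\eta$ and a transition of rate $\eta\in(0,1)$ to a rejecting sink. Action $b$ leads to an accepting sink or a rejecting sink with equal probability. The satisfaction probabilities of $a$ and $b$ are $0$ and $1/2$.

In the $\zeta$-translation, $b$ has value $1/2$ and $a$ has value
$$\frac{1-\zeta}{1-\zeta(1-\eta)}.$$
Hence the wrong action is preferred whenever $\eta<(1-\zeta)/\zeta$.

**Example 2 (Slow or stuck?).** A non-accepting state has a self-loop of rate $1$ and a transition of rate $\eta$ to an accepting state, which leads back to it. The objective holds almost surely if $\eta>0$ and fails if $\eta=0$. For small $\eta$, nearly all time is spent on the loop. A machine can tell the two cases apart by remembering that this action in this state has led to acceptance before.

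## 3 Preliminaries

**Continuous-Time MDPs.** A CTMDP $\mathcal M=(S,s_0,\mathrm{Act},R)$ has finite sets of states and actions, an initial state, and rates $R(s,a,s')\ge0$. Action $a$ is enabled in $s$ if its exit rate $\lambda(s,a)=\sum_{s'}R(s,a,s')$ is positive. Every state has an enabled action.

After $a$ is chosen in $s$, the process waits for an exponential time of rate $\lambda(s,a)$. Independently of that time, it moves to $s'$ with probability $P(s,a,s')=R(s,a,s')/\lambda(s,a)$. Self-loops count as transitions. Discrete-time MDPs correspond to the case where all exit rates are $1$.

**Schedules.** A schedule maps each finite timed history to a distribution over enabled actions. It is *pure* if it is a function from states to actions. We write $X_i,Y_i,D_i$ for the state, action, and dwell time at step $i\ge0$, and put $T_N=\sum_{i<N}D_i$. Almost surely $T_N\to\infty$.

**Reward Machines.** We use a general form of the reward machines of Toro Icarte et al. (2018). A machine $\mathcal R=(U,u_0,\delta,\rho,r)$ has a finite state set $U$ and an initial state $u_0$.

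- While the machine is in $u$ and the CTMDP is in $s$, it pays at rate $\rho(u,s)\in\mathbb R$.
- On a transition $(s,a,s')$, it pays $r(u,s,a,s')\in\mathbb R$ and draws its next state from the distribution $\delta(u,s,a,s')$.

Schedules may observe the machine state. The average reward of a schedule $\sigma$ is
$$\mathsf{AR}(\sigma)=\mathbb E_\sigma\Big[\liminf_{N\to\infty}\frac1{T_N}\sum_{i<N}\big(\rho(U_i,X_i)D_i+r(U_i,X_i,Y_i,X_{i+1})\big)\Big],$$
where $U_i$ is the machine state at step $i$.

## 4 Problem Statement

**Product Construction.** An ω-regular specification can be given as a deterministic Rabin automaton or as a good-for-MDP Büchi automaton (Hahn et al. 2020). In the product of the CTMDP with such an automaton, the automaton's choices become part of the actions. A schedule maximizing the acceptance probability in the product induces an optimal schedule in the original CTMDP. Dwell times do not affect this, since they serve a schedule only as a source of randomness.

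The product can be sampled on the fly. From now on $\mathcal M$ denotes the product, with $n=|S|$ and $m=|\mathrm{Act}|$.

**Omega-regular Objectives.** Each state $s$ carries a set $\mathrm{mark}(s)\subseteq\{1,\dots,d\}$. A run is *accepting* if the set of marks it sees infinitely often belongs to a given family $\mathrm{Acc}$. A Büchi set $F$ needs $d=1$, and a Rabin condition needs two marks per pair. The two semantics are
$$\mathsf{PSat}(s,\sigma)={\Pr}_{s,\sigma}(\text{the run is accepting}),$$
$$\mathsf{ESat}(s,\sigma)=\mathbb E_{s,\sigma}\Big[\liminf_{N\to\infty}\frac1{T_N}\sum_{i<N}\mathbf 1_F(X_i)D_i\Big].$$
We omit $s$ when $s=s_0$.

From every state, some pure schedule maximizes $\mathsf{PSat}$ for Büchi and Rabin conditions (Chatterjee, de Alfaro, and Henzinger 2005). The same holds for average reward in a finite model, and hence for $\mathsf{ESat}$ (Puterman 1994; Falah et al. 2023).

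**Problem Definition.** Fix $S$, $s_0$, $\mathrm{Act}$, and the acceptance condition. The machine may depend on these but not on the rates.

- The machine is *optimality preserving* if, for all rates, every schedule maximizing $\mathsf{AR}$ maximizes $\mathsf{PSat}$. This is the notion of Alur et al. (2022).
- The machine is *exact* if it is deterministic, $r=0$, $0\le\rho\le1$, and for all rates
$$\mathsf{AR}(\sigma)\le\mathsf{PSat}(\sigma)\ \text{ for all }\sigma,\qquad \max_\sigma\mathsf{AR}(\sigma)=\max_\sigma\mathsf{PSat}(\sigma).$$

Le et al. prove exactness for their machine. An exact machine preserves optimality, and also $\varepsilon$-optimality for every $\varepsilon$.

**Problem (Threshold-Free Translation and Learning).** How many states does an optimality-preserving machine need? Can Q-learning find optimal schedules without such a machine and without knowing any threshold?

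Sections 5 and 6 answer the first question, and Section 7 answers the second.

## 5 Reward Machine for Satisfaction Semantics

Call a run *consistent* if it never takes two different actions in the same state. Since pure schedules suffice, we may refuse to pay inconsistent runs.

A consistent run almost surely ends in a bottom component of a Markov chain. Daca et al. (2016) and Le et al. (2024) identify this component from the graph of observed transitions. The graph turns out to be unnecessary: *the last new state that the run discovers already lies in the bottom component.* It therefore suffices to collect the marks seen since the latest discovery.

**Reward Function.** The machine $\mathcal R^\star$ has an absorbing state $\dagger$ and states $(f,J)$. Here $f$ is a partial function from $S$ to $\mathrm{Act}$, and $J\subseteq\{1,\dots,d\}$. It starts in $(\emptyset,\emptyset)$. On a transition $(s,a,s')$ it moves as follows:
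$$
(f,J)\mapsto
\begin{cases}
(f[s\mapsto a],\ \mathrm{mark}(s)) & \text{if } f(s)\text{ is undefined},\\
(f,\ J\cup\mathrm{mark}(s)) & \text{if } f(s)=a,\\
\dagger & \text{otherwise.}
\end{cases}
$$
It pays at rate $1$ in the states $(f,J)$ with $J\in\mathrm{Acc}$, and pays nothing otherwise.

**Theorem 1.** *The machine $\mathcal R^\star$ has $2^d(m+1)^n+1$ states. For all rates and every schedule $\sigma$,*
$$\mathsf{AR}(\sigma)={\Pr}_\sigma(\text{the run is consistent and accepting}).$$
*In particular, $\mathcal R^\star$ is exact for Büchi and Rabin conditions.*

The proof is in Appendix A. A deterministic automaton can be run inside the machine, which multiplies the size by the number of automaton states. This gives a translation on the original environment, as in Le et al.

## 6 Lower Bounds for Reward Machines

An exact machine must pay in full on the loop of Example 2 when it can be escaped, and must not pay when it cannot. This forces it to remember an action for nearly every state.

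A general machine has more freedom. It may underpay an action that it has forgotten, then compensate later with a large reward triggered by a rare event. We rule this out in three steps.

1. Comparison with a lottery shows that all almost surely winning instances of a certain form have the same optimal average reward.
2. If two pure schedules share two recurrent states of the product with the machine, they earn the same excess reward between those states. The compensation still owed therefore does not depend on the transition probabilities at states where the schedules differ.
3. If the machine is small, we can keep changing those probabilities so that the run spends almost all its time on underpaid loops. The compensation owed then grows without bound, which is impossible.

**Theorem 2.** *Let $m\ge2$ and $n\ge6$.*

1. *For some Büchi condition on $n$ states with $m$ actions, every optimality-preserving machine has at least $\sqrt{m^{n-5}/(n-3)}$ states.*
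2. *For some Büchi condition on $n$ states with $m$ actions, every exact machine has at least $(m+1)^{n-2}$ states.*

*Both bounds hold even if correctness is required only when all actions are enabled and all exit rates are $1$. They therefore also hold for discrete-time MDPs.*

The proof is in Appendix B. Labelling the Büchi states with $\mathtt g$ shows that the bounds hold for the fixed specification $\mathsf{GF}\,\mathtt g$. Together, Theorems 1 and 2 show that the optimal worst-case size is $2^{\Theta(n\log m)}$.

## 7 RL for Satisfaction and Expectation Semantics

Theorem 2 concerns translations that are fixed before learning starts. We now let the reward and the discount change during learning. Throughout this section the acceptance condition is a Büchi set $F$.

**Reward Function.** For $\varepsilon\in(0,1]$ and a step from $s$ with dwell time $\tau$, define the discount
$$
\Gamma_\varepsilon(s,\tau)=
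\begin{cases}
1-\varepsilon & \text{satisfaction semantics, } s\in F,\\
1-\varepsilon^2 & \text{satisfaction semantics, } s\notin F,\\
e^{-\varepsilon^2\tau} & \text{expectation semantics.}
\end{cases}
$$
The reward of the step is $(1-\Gamma_\varepsilon(s,\tau))\mathbf 1_F(s)$.

For fixed $\varepsilon$, these are the two-discount scheme of Bozkurt et al. (2020) and the continuous-time discounting of Bradtke and Duff (1994). Letting a discount tend to one during learning is also a known idea (Jin et al. 2024; Le et al. 2024). The difficulty is that a greedy schedule can amplify errors in the table by a factor of order $\varepsilon^{-2}$. We show that one table, never reset, tracks its moving target within $O(\varepsilon^3)$, however unevenly the pairs are sampled.

**Algorithm.** Keep three numbers $Q(s,a)$, $N(s,a)$, and $z(s,a)$ for each enabled pair, all initially $0$. Keep a round number $j$, initially $1$. On a sample $(s,a,\tau,s')$, do the following.

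1. Increment $N(s,a)$. Set $\beta=N(s,a)^{-3/4}$, $\varepsilon=j^{-1/4}$, and $\Gamma=\Gamma_\varepsilon(s,\tau)$.
2. Update
$$Q(s,a)\leftarrow(1-\beta)Q(s,a)+\beta\Big((1-\Gamma)\mathbf 1_F(s)+\Gamma\max_{a'}Q(s',a')\Big).$$
3. Add $\beta$ to $z(s,a)$. If $z\ge1$ for every enabled action of every state seen so far, increment $j$ and reset $z$ to $0$.

The next pair $(s,a)$ may be chosen in any way based on the past, with $s$ among the states seen so far, including $s_0$. The outcome $(\tau,s')$ is then drawn afresh from $\mathcal M$.

Sampling is *fair* if, almost surely, every enabled action of every seen state is chosen infinitely often. This is the usual hypothesis of Q-learning. It holds, for example, if after each step the learner restarts at $s_0$ with a fixed probability in $(0,1)$, and explores uniformly with a fixed positive probability.

**Theorem 3.** *Let $\mathrm{val}$ be $\mathsf{PSat}$ or $\mathsf{ESat}$, and let $\mathrm{val}^*(s)=\max_\sigma\mathrm{val}(s,\sigma)$. For every finite CTMDP and every fair sampling rule, the following hold almost surely.*

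1. *Every round ends. Throughout round $j$, every reachable state $s$ satisfies*
$$\big|\max_aQ(s,a)-\mathrm{val}^*(s)\big|=O(j^{-1/4}).$$
2. *After finitely many samples, every pure schedule that is greedy for the current $Q$ is optimal from every reachable state.*

The proof is in Appendix C. The implied constant and the time at which optimality begins depend on the CTMDP and on the samples. For the satisfaction semantics, no bound on that time holds with high probability uniformly over the rates (Alur et al. 2022).

Making target states absorbing and accepting gives model-free learning of reachability in arbitrary MDPs. This removes the end-component assumption of Chang and Bansal. For the expectation semantics, other model-free methods are available: Yu, Wan, and Sutton (2025) treat weakly communicating semi-Markov models, and report a multichain extension by Yu and Heidt based on decomposition.

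## 8 Conclusion

The thresholds in the reward translation for CTMDPs can be removed in two ways. A fixed translation needs $2^{\Theta(n\log m)}$ machine states, and a table of actions with one extra bit attains this for Büchi objectives. A translation that changes during learning needs no machine beyond the specification automaton.

For general machines, the lower bound of roughly $m^{n/2}$ and the upper bound of roughly $(m+1)^n$ leave the constant in the exponent open. Our learning guarantee is asymptotic, and we have not evaluated the algorithm experimentally.

# Appendix

## A Proofs from Section 5

**Proof of Theorem 1.** There are $(m+1)^n$ partial functions and $2^d$ sets of marks, which gives the size.

Under any schedule, almost every run has the following properties:

- (i) every transition taken has positive probability;
- (ii) if $(s,a)$ is taken infinitely often and $P(s,a,s')>0$, then $s'$ is visited infinitely often;
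- (iii) time diverges.

Fix such a run. If it is inconsistent, the machine reaches $\dagger$ and the average reward is $0$.

Suppose it is consistent. Let $f(s)$ be the action it takes in $s$, and let $B$ be the set of states it visits infinitely often. By (ii), $B$ is closed under the positive-probability transitions of $f$. Let $i_0$ be the first step with $X_{i_0}\in B$. By (i) and consistency, $X_i\in B$ for all $i\ge i_0$.

Let $i_1$ be the last step at which a state occurs for the first time. The state $X_{i_0}$ is new, so $i_1\ge i_0$. Hence $\{X_i:i\ge i_1\}=B$.

The set $J$ is overwritten for the last time at step $i_1$, so it eventually equals $\bigcup_{s\in B}\mathrm{mark}(s)$. The reward rate is therefore eventually $1$ if the run is accepting, and eventually $0$ otherwise. By (iii), this eventual rate is the average reward of the run. Taking expectations proves the formula.

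The formula gives $\mathsf{AR}\le\mathsf{PSat}$, with equality for pure schedules of $\mathcal M$. One of these maximizes $\mathsf{PSat}$, so the machine is exact. ∎

## B Proofs from Section 6

In this appendix all actions are enabled and all exit rates are $1$. The dwell times are then independent with mean $1$. By the strong law for martingales, time averages almost surely agree with step averages of $\rho+r$. We call $\rho+r$ the *reward of a step* and argue in discrete time.

All schedules we construct have finite memory. The argument therefore also applies if the limit in $\mathsf{AR}$ is taken outside the expectation.

### B.1 Optimality-preserving machines

Let $k=n-4$, $I=\{1,\dots,k\}$, and $\mathrm{Act}=\{1,\dots,m\}$. The state set is $I\cup\{s_0,h,\top,\bot\}$, and $F=\{h,\top\}$. Put $Z=I\cup\{h\}$. Fix an optimality-preserving machine with $K$ states.

The states $\top$ and $\bot$ are absorbing. In $h$, action $1$ leads to a uniformly random state of $Z$, and all other actions lead to $\bot$.

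A *gadget* assigns to each $(x,a)\in I\times\mathrm{Act}$ a distribution on $Z\cup\{\bot\}$, called its *row*. A gadget is *winning* if some schedule is almost surely accepting from $h$. The *gain* of a schedule in a gadget is its average reward from $(h,u)$, where $u$ is drawn from $\delta(u_0,s_0,1,h)$.

The first lemma uses a comparison with a lottery, a device also used by Alur et al. (2022, Theorem 3).

**Lemma 4.** *There is a constant $c$ such that every winning gadget has optimal gain $c$. In a winning gadget, every schedule with gain $c$ is almost surely accepting.*

*Proof.* Take a winning gadget with optimal gain $c'$, and let $p\in(0,1)$. In $s_0$, let action $1$ lead to $h$ or $\bot$ with equal probability. Let every other action lead to $\top$ with probability $p$ and to $\bot$ otherwise.

The best average reward after action $1$ is $(c'+b)/2$, where $b$ depends only on the machine. The best average reward after the other actions is a maximum $\varphi(p)$ of finitely many affine functions of $p$. These also depend only on the machine.

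A reward-optimal schedule exists, and it maximizes $\mathsf{PSat}$. It must choose action $1$ if $p<1/2$, and must avoid it if $p>1/2$. By continuity, $(c'+b)/2=\varphi(1/2)$. Thus $c'$ does not depend on the gadget.

Now take $p=1/4$. Extend a schedule with gain $c$ by choosing action $1$ in $s_0$, and playing optimally if that action leads to $\bot$. The extension is reward-optimal, so its satisfaction probability is $1/2$. This proves the second claim. ∎

Regard each $f:I\to\mathrm{Act}$ as a schedule, with $f(h)=1$. The *rows of $f$* are those of the pairs $(x,f(x))$. When they all have support exactly $Z$, the schedule $f$ is almost surely accepting. It induces a Markov chain on $Z\times U$ whose graph does not depend on the values in these rows.

For each $f$, fix a recurrent class $C_f$ of this graph that is reached with positive probability. Let $G_f$ be the average reward in $C_f$. It depends on the gadget only through the rows of $f$.

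**Lemma 5.** *Consider a gadget in which the rows of $f$ have support $Z$. Let $v\in C_f$, and let $\sigma$ be a finite-memory schedule with average reward $\gamma$ from $v$. Then $\gamma\le G_f$. The inequality is strict unless $\sigma$ is almost surely accepting from $v$.*

*Proof.* We first show that $f$ has gain $c$. Redirect all rows other than those of $f$ to $\bot$. This leaves the gain of $f$ unchanged, and the gadget is still winning. By Lemma 4, an optimal schedule there has gain $c$ and is almost surely accepting. It must therefore follow $f$ almost surely.

In the original gadget, follow $f$ until $v$ is reached, which has some probability $q>0$. Then switch to $\sigma$. This schedule has gain $c+q(\gamma-G_f)$. Both claims now follow from Lemma 4. ∎

Call a gadget $\theta$ *full* if all its rows have support $Z$. The *excess* of a step under $f$ is its reward minus $G_f(\theta)$. For $v,v'\in C_f$, let $B_f(v,v';\theta)$ be the expected total excess under $f$ from $v$ until $v'$ is first reached. It is $0$ if $v=v'$, and it depends on $\theta$ only through the rows of $f$.

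For $v=(x,u)$ with $x\in I$, let $w_f(v)$ be the average reward from $v$ when the transition $(x,f(x),x)$ is repeated forever. This number does not depend on the gadget.

**Lemma 6.** *Let $\theta$ be full and let $v,v'\in C_f\cap C_g$. Then:*

1. $G_f(\theta)=G_g(\theta)$.
2. $B_f(v,v';\theta)=B_g(v,v';\theta)$.
3. *If $v=(x,u)$ and $f(x)\ne g(x)$, then $w_f(v)<G_f(\theta)$.*

*Proof.* (1) Lemma 5 with $\sigma=g$ gives $G_g\le G_f$. The reverse inequality is symmetric.

(2) Assume $v\ne v'$. Consider the schedule that repeatedly uses $f$ to go from $v$ to $v'$ and $g$ to return. By the renewal-reward theorem, its average reward is
$$G_f+\frac{B_f(v,v')+B_g(v',v)}{\text{expected length of a round trip}}.$$
Lemma 5 gives $B_f(v,v')+B_g(v',v)\le0$. Using $g$ on both legs gives $B_g(v,v')+B_g(v',v)=0$. Hence $B_f(v,v')\le B_g(v,v')$, and symmetry gives equality.

(3) Replace the row of $(x,f(x))$ by a sure self-loop. The rows of $g$ are unchanged. Looping forever from $v$ is rejecting, so Lemma 5 applied to $g$ gives $w_f(v)<G_g(\theta)$. Now use (1). ∎

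For each $f$, fix a state $v_f\in C_f$ of the form $(h,u)$. One exists because every row of $f$ leads to $h$ with positive probability.

**Lemma 7.** *For every $f$ there is a state $v=(s,u)\in C_f$ such that $f$ is the only $g$ with $v_f,v\in C_g$ and $g(s)=f(s)$.*

*Proof.* Suppose this fails for some $f$. For every $v=(s,u)\in C_f$, choose $g_v\ne f$ with $v_f,v\in C_{g_v}$ and $g_v(s)=f(s)$. Choose $y(v)\in I$ on which $g_v$ and $f$ differ. Then $y(v)\ne s$.

*Step 1: free states.* Call $x\in I$ *free at* $v\in C_f$ if some $g$ satisfies $v_f,v\in C_g$ and $g(x)\ne f(x)$. For full $\theta$, put $H(v,\theta)=B_f(v,v_f;\theta)$. We use three facts.

- **(a)** Let $v=(s,u)$. Then $y(v)$ is free at $v$. It is also free at every state reached from $v$ by a sequence of $f$-transitions that all start in the CTMDP state $s$. Indeed, these are also $g_v$-transitions, and $C_{g_v}$ is closed under them.
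- **(b)** If $x$ is free at $v$, replacing the row of $(x,f(x))$ by another with support $Z$ changes neither $G_f(\theta)$ nor $H(v,\theta)$. By Lemma 6, both can be computed from a schedule $g$ that does not use this row.
- **(c)** For one step of $f$ in $\theta$, from $v$ to a random state $v'$,
$$H(v,\theta)=\mathbb E\big[\text{excess of the step}+H(v',\theta)\big].$$
For $v\ne v_f$ this is first-step analysis. For $v=v_f$ it says that a return cycle has expected excess $0$.

*Step 2: a process with changing rows.* Let $\varepsilon,\eta\in(0,1/2]$, to be fixed below. Call $x\in I$ *fast* if the row of $(x,f(x))$ is uniform on $Z$. Call it *slow with pointer* $y\in I\setminus\{x\}$ if that row is
$$(1-\varepsilon)\,\mathbf 1_x+\varepsilon(1-\eta)\,\mathbf 1_y+\varepsilon\eta\,\mathrm{Unif}(Z\setminus\{x\}).$$
Both kinds of row have support $Z$. The state $h$ counts as fast.

We define an auxiliary process on pairs $(v,\theta)$. It starts at $v_f$ with all rows uniform, and proceeds in *visits*. A visit beginning at $v=(s,u)$ is *good* if $s\in I$ and $s$ is free at $v$, and *bad* otherwise. It has two parts.

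1. If the visit is good, make $y(v)$ fast, and make $s$ slow with pointer $y(v)$. If it is bad, change nothing.
2. Follow $f$ in the current gadget. Take one step if $s$ is fast. If $s$ is slow, continue until the CTMDP state changes.

The process stays in $C_f$. By (a) and (b), the changes in part 1 preserve both $H$ and $G_f$. Write $G$ for the constant value of $G_f$.

By (c) and optional stopping, the expected excess of a visit equals the expected decrease of $H$ during that visit. For fixed $\varepsilon$ and $\eta$, only finitely many pairs $(v,\theta)$ occur. Hence
$$\text{the expected total excess of the first }N\text{ visits is bounded in }N.\tag{1}$$

*Step 3: bad visits are rare.* The pointers never form a cycle, because each new pointer leads to a state that has just been made fast. By (a), a good visit is followed by a good visit with probability at least $1-\eta$.

During bad visits the pointers do not change. Following them leads to a fast state within $k$ visits, and each pointer is followed with probability at least $1/2$. A bad visit at $v$ with a fast CTMDP state moves to $y(v)$ with probability $1/(k+1)$. By (a), the next visit is then good.

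Thus, given any past, the next $k+2$ visits include a good one with probability at least $2^{-k}/(k+1)$. Each maximal block of bad visits therefore has conditional expected length at most
$$L=2^k(k+1)(k+2).$$
In expectation, at most $1+\eta N$ blocks start among the first $N$ visits. The expected number $b_N$ of bad visits among them satisfies
$$b_N\le L(1+\eta N).\tag{2}$$

*Step 4: good visits are underpaid.* Let $W$ bound the absolute excess of a step. By Lemma 6(3) and finiteness, there is $\kappa>0$ such that $w_f(v)\le G-\kappa$ whenever a visit beginning at $v$ is good. The constants $G,W,\kappa,L$ do not depend on $\varepsilon$ or $\eta$.

Consider a good visit beginning at $v=(x,u)$. Let $e_t$ be the expected excess of step $t$ when $(x,f(x),x)$ is repeated forever from $v$. The visit reaches step $t$ with probability $(1-\varepsilon)^t$, and then leaves $x$ with probability $\varepsilon$. Its expected excess is therefore at most
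$$\sum_{t\ge0}(1-\varepsilon)^t(e_t+2\varepsilon W)=\sum_{t\ge0}(1-\varepsilon)^te_t+2W.$$

The Cesàro limit of $(e_t)$ is $w_f(v)-G\le-\kappa$. By Abel's theorem, $\varepsilon\sum_t(1-\varepsilon)^te_t$ has the same limit as $\varepsilon\to0$. We can thus fix $\varepsilon$ so that every good visit has conditional expected excess at most $-\kappa/(2\varepsilon)$. A bad visit has conditional expected excess at most $W/\varepsilon$.

Fix $\eta$ with $(\kappa/2+W)L\eta\le\kappa/4$. By (2), the expected total excess of the first $N$ visits is at most
$$\frac{-\kappa N/2+(\kappa/2+W)b_N}{\varepsilon}\le\frac{-\kappa N/4+(\kappa/2+W)L}{\varepsilon}.$$
This tends to $-\infty$, contradicting (1). ∎

**Proof of Theorem 2(1).** By Lemma 7, each of the $m^k$ functions $f$ is determined by a triple $(v_f,v,f(s))$. There are at most $K\cdot(k+1)K\cdot m$ such triples. Hence
$$K^2\ge \frac{m^{k-1}}{k+1}=\frac{m^{n-5}}{n-3}.\qquad∎$$

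### B.2 Exact machines

**Proof of Theorem 2(2).** The states are $h$, an absorbing state $\bot$, and a set $I$ of size $n-2$. The initial state is $h$, and $F=\{h\}$. For each partial function $f$ from $I$ to $\mathrm{Act}$, define $\mathcal M_f$ as follows:

- action $1$ in $h$ leads uniformly to $\mathrm{dom}(f)\cup\{h\}$;
- for $x\in\mathrm{dom}(f)$, action $f(x)$ leads from $x$ to $x$ or $h$ with equal probability;
- every other pair leads to $\bot$.

The optimal satisfaction probability is $1$. By exactness, some schedule has $\mathsf{AR}=1$. It also has $\mathsf{PSat}=1$, so it follows $f$ almost surely.

Since $\rho\le1$, every reachable recurrent class under $f$ pays at rate $1$ throughout. Choose $(h,u_f)$ in such a class. For each $x\in\mathrm{dom}(f)$, moving from $(h,u_f)$ to $x$ and repeating $(x,f(x),x)$ stays in this class. It therefore earns rate $1$ forever.

Suppose $u_f=u_g$ with $f\ne g$. After exchanging $f$ and $g$ if necessary, there is $x$ such that $a=f(x)$ is defined and $g(x)$ is undefined or different from $a$. Modify $\mathcal M_g$ so that action $1$ in $h$ leads uniformly to $I\cup\{h\}$, and $(x,a)$ is a sure self-loop. A finite path of $g$ to $(h,u_g)$ in $\mathcal M_g$ still has positive probability.

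Consider the schedule that tries to follow this path, then plays action $1$, and plays $a$ forever if it arrives in $x$. After any deviation, it plays $a$ forever if it is in $x$, and otherwise moves to $\bot$. This is possible because $m\ge2$.

This schedule has $\mathsf{PSat}=0$. It has $\mathsf{AR}>0$, because rates are nonnegative and with positive probability it eventually earns rate $1$ forever. This contradicts exactness. Hence the $(m+1)^{n-2}$ states $u_f$ are distinct. ∎

## C Proofs from Section 7

We discard unreachable states. All norms are maximum norms over enabled pairs.

Let $\gamma_\varepsilon(s,a)$ be the mean of $\Gamma_\varepsilon(s,\tau)$. According to the case, it equals $1-\varepsilon$, $1-\varepsilon^2$, or $\lambda(s,a)/(\lambda(s,a)+\varepsilon^2)$. With $c=1/(1+\max_{s,a}\lambda(s,a))$, we always have $0\le\gamma_\varepsilon\le1-c\varepsilon^2$. Define
$$(\mathcal T_\varepsilon Q)(s,a)=(1-\gamma_\varepsilon(s,a))\mathbf 1_F(s)+\gamma_\varepsilon(s,a)\sum_{s'}P(s,a,s')\max_{a'}Q(s',a').$$
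For a pure schedule $\pi$, define $\mathcal T^\pi_\varepsilon$ in the same way, with $Q(s',\pi(s'))$ in place of the maximum.

These maps are monotone contractions with modulus $1-c\varepsilon^2$. Their fixed points $Q_\varepsilon$ and $Q_\varepsilon^\pi$ have entries in $[0,1]$. Monotonicity gives $Q^\pi_\varepsilon\le Q_\varepsilon$, with equality when $\pi$ is greedy for $Q_\varepsilon$.

**Lemma 8.** *There is a constant $\Lambda$ such that $\varepsilon\mapsto Q_\varepsilon$ is $\Lambda$-Lipschitz on $(0,1]$, and for all $s$ and all pure $\pi$,*
$$|Q_\varepsilon^\pi(s,\pi(s))-\mathrm{val}(s,\pi)|\le\Lambda\varepsilon,\qquad\big|\max_aQ_\varepsilon(s,a)-\mathrm{val}^*(s)\big|\le\Lambda\varepsilon.$$

*Proof.* As in Blackwell (1962), Cramer's rule shows that each entry of $Q^\pi_\varepsilon$ is a rational function of $\varepsilon$. It is bounded on $(0,1]$, so it has no pole in $[0,1]$ and is Lipschitz there. Let $\Lambda$ be a common Lipschitz constant for all entries and all $\pi$. It also serves for $Q_\varepsilon=\max_\pi Q_\varepsilon^\pi$.

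It remains to show that $Q^\pi_\varepsilon(s,\pi(s))\to\mathrm{val}(s,\pi)$ as $\varepsilon\to0$. This gives the first inequality, and maximizing over $\pi$ gives the second.

*Satisfaction.* Stop the run at each step with probability $\varepsilon$ in $F$ and $\varepsilon^2$ outside $F$. Then $Q^\pi_\varepsilon(s,\pi(s))$ is the probability of stopping in $F$. Condition on the unstopped run.

If the run visits $F$ only $\ell<\infty$ times, this probability is at most $\ell\varepsilon$. Almost every other run of the finite chain visits $F$ with positive limiting frequency. So there are $\nu>0$ and $i_0$ such that, for all $i\ge i_0$, at least $\nu i$ of its first $i$ states lie in $F$. Its probability of stopping outside $F$ is at most
$$\varepsilon^2\Big(i_0+\sum_{i\ge0}(1-\varepsilon)^{\nu i}\Big),$$
which tends to $0$. Since stopping is almost sure, bounded convergence gives the claim.

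*Expectation.* Let $X(t)$ be the state at time $t$. Then
$$Q_\varepsilon^\pi(s,\pi(s))=\mathbb E_{s,\pi}\int_0^\infty\varepsilon^2e^{-\varepsilon^2t}\,\mathbf 1_F(X(t))\,dt.$$
In a finite continuous-time Markov chain, the share of time spent in $F$ converges almost surely. Abel's theorem and bounded convergence give the claim. ∎

Write $\varepsilon_j=j^{-1/4}$.

**Lemma 9.** *Almost surely every round ends, and there is a finite $A'$ such that $\|Q-Q_{\varepsilon_j}\|\le A'\varepsilon_j^3$ throughout every round $j$.*

*Proof.* Let $\beta_k=k^{-3/4}$. By fairness, almost surely every reachable state is seen and every pair is updated infinitely often. Since $\sum_k\beta_k=\infty$, every round ends. Let $j_0$ be a round that begins after all states have been seen. The entries of $Q$ always lie in $[0,1]$.

*Step 1: the noise.* We separate the noise as in Tsitsiklis (1994). Fix a pair $e$. Let $\xi_k$ be the sampled target at its $k$-th update minus $(\mathcal T_\varepsilon Q)(e)$, using the values of $\varepsilon$ and $Q$ just before that update. The dwell time and the successor are independent, so $(\xi_k)$ is a martingale difference sequence. Also $|\xi_k|\le1$.

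Put $W_0=0$ and $W_k=(1-\beta_k)W_{k-1}+\beta_k\xi_k$. Then $W_k=\sum_{i\le k}w_{ik}\xi_i$ with deterministic weights.

For $k\ge2$, the inequality $k^{3/4}-1\le(k-1)^{3/4}$ gives $(1-\beta_k)\beta_{k-1}\le\beta_k$. By induction, $\sum_iw_{ik}^2\le\beta_k$. The Azuma–Hoeffding inequality yields
$$\Pr\big(|W_k|>k^{-1/3}\big)\le2\exp(-k^{1/12}/2).$$
By the Borel–Cantelli lemma, $W_k=O(k^{-1/3})$ almost surely.

During round $j>j_0$, the update count $k$ of each pair satisfies
$$4k^{1/4}\ge\sum_{i\le k}\beta_i\ge j-j_0.$$
Let $W$ be the table of current noise values. Then $\|W\|=O(j^{-4/3})$ during round $j$. In particular, there is an almost surely finite $C$ such that $\|W\|\le Cj^{-5/4}$ throughout every round $j$.

*Step 2: one round.* Put $\widetilde Q=Q-W$. An update of $e$ acts as
$$\widetilde Q(e)\leftarrow(1-\beta)\widetilde Q(e)+\beta(\mathcal T_{\varepsilon_j}Q)(e).$$
Fix $j\ge j_0$. Let $\Delta_j$ be the value of $\|\widetilde Q-Q_{\varepsilon_j}\|$ at the start of round $j$, and put
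$$b=cj^{-1/2},\qquad M_j=\max\{\Delta_j,\ (2C/c)\,j^{-3/4}\}.$$
Then $\|W\|\le bM_j/2$ throughout the round. Whenever $\|\widetilde Q-Q_{\varepsilon_j}\|\le M_j$, contraction gives
$$\|\mathcal T_{\varepsilon_j}Q-Q_{\varepsilon_j}\|\le(1-b)(M_j+bM_j/2)\le(1-b/2)M_j.\tag{3}$$
By induction on the updates, both $\|\widetilde Q-Q_{\varepsilon_j}\|\le M_j$ and (3) hold throughout the round.

At the end of the round, each entry of $\widetilde Q$ is a convex combination of its initial value and of values satisfying (3). The learning rates of that entry sum to at least $1$ over the round. The initial value therefore has weight at most $\exp(-1)<1/2$, and the final error is at most $(1-b/4)M_j$.

Since $\varepsilon_j-\varepsilon_{j+1}\le j^{-5/4}$, Lemma 8 gives
$$\Delta_{j+1}\le\big(1-cj^{-1/2}/4\big)M_j+\Lambda j^{-5/4}.\tag{4}$$

*Step 3: all rounds.* Choose an integer $j_1\ge\max\{j_0,64/c^2\}$, and let
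$$A=\max\{2C/c,\ 8\Lambda/c,\ j_1^{3/4}\Delta_{j_1}\}.$$
Suppose $j\ge j_1$ and $\Delta_j\le Aj^{-3/4}$. Then $M_j\le Aj^{-3/4}$, and (4) gives
$$\Delta_{j+1}\le Aj^{-3/4}\big(1-cj^{-1/2}/8\big)\le Aj^{-3/4}(1-1/j)\le A(j+1)^{-3/4}.$$
By induction, throughout every round $j\ge j_1$,
$$\|Q-Q_{\varepsilon_j}\|\le M_j+\|W\|\le(A+C)\varepsilon_j^3.$$
In the finitely many earlier rounds the error is at most $1$, so a larger constant covers them too. ∎

**Proof of Theorem 3.** Part 1 follows from Lemmas 8 and 9.

For part 2, let $\pi$ be greedy for $Q$ at some moment of round $j$, and write $\varepsilon=\varepsilon_j$. By Lemma 9, for all $s$,
$$Q_\varepsilon(s,\pi(s))\ge\max_aQ_\varepsilon(s,a)-2A'\varepsilon^3.$$
Hence $\|\mathcal T^\pi_\varepsilon Q_\varepsilon-Q_\varepsilon\|\le2A'\varepsilon^3$. By contraction,
$$\|Q^\pi_\varepsilon-Q_\varepsilon\|\le\frac{2A'\varepsilon^3}{c\varepsilon^2}=\frac{2A'\varepsilon}{c}.$$
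Combining these bounds with Lemma 8 gives, for every $s$,
$$\mathrm{val}(s,\pi)\ge\mathrm{val}^*(s)-2\Lambda\varepsilon-2A'\varepsilon^3-2A'\varepsilon/c.$$

The loss tends to $0$ as $j\to\infty$. There are finitely many states and pure schedules, so the positive differences $\mathrm{val}^*(s)-\mathrm{val}(s,\pi)$ are bounded away from $0$. From some round on, every greedy pure schedule is therefore optimal from every reachable state. That round begins after finitely many samples. ∎
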